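\documentclass[11pt,reqno]{amsart}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[margin=1.15in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem,cite}
\usepackage[hidelinks]{hyperref}
\setlist[enumerate]{label=(\roman*)}
\numberwithin{equation}{section}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\hx}{\widehat{x}}
\newcommand{\bs}{{\bar{\sigma}}}
\newcommand{\ee}{\mathrm{e}}
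\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\ran}{ran}
\DeclareMathOperator{\re}{Re}

\title[Sharp error bounds for deterministic Kalman filters]{Sharp long-time error bounds for deterministic Kalman filters for uncertain controllable and detectable systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Kunisch and Schr\"oder proved that three deterministic Kalman filters for uncertain linear systems differ from the filter of the true model by at most a constant times the mean deviation $\delta$ of the models. Their constant depends on the time horizon. For compact sets of controllable and detectable models and data of bounded energy we find the exact worst case order of this dependence. If, moreover, the uncertainty satisfies a nonresonance condition and the energy bound is known, we give a switching estimator whose error is bounded for all times. The bound is of order $\delta$ for exponentially stable dynamics, of order $\delta^{1/(2k)}$ if the spectral abscissa is zero and the largest critical Jordan block has size $k$, and of order one otherwise. In the worst case over the uncertain family no estimator achieves a better order. Finally, under unstructured uncertainty near an arbitrary model, a bound of order $\delta$ uniform in time is attainable if and only if that model is exponentially stable and controllable.
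\end{abstract}

\maketitle

\section{Introduction}

We are concerned with estimating the state of the linear system
\begin{equation}\label{eq:sys}
\begin{aligned}
 \dot x(t)&=A_\sigma x(t)+Bv(t),\qquad x(0)=x_0+\eta,\\
 y(t)&=Cx(t)+\mu(t),\qquad t\in(0,T),
\end{aligned}
\end{equation}
from its output $y$. Here $\eta\in\R^n$, $v\in L^2(0,T;\R^m)$, and $\mu\in L^2(0,T;\R^r)$ are unknown deterministic disturbances, whose sizes are measured by means of positive definite matrices $\Gamma_\sigma$, $R_\sigma$, and $Q_\sigma$. The model $\cS_\sigma=(A_\sigma,\Gamma_\sigma,R_\sigma,Q_\sigma)$ is indexed by a finite probability space $\Sigma$, and the true parameter $\bs\in\Sigma$ is hidden.

For a known parameter the problem is solved by the filter of Kalman and Bucy \cite{KalB61}, which was given a deterministic meaning by Mortensen \cite{Mor68}, see also \cite{Wil04}. For an unknown parameter Kunisch and Schr\"oder \cite{KS25} proposed three estimators: the filter of the mean model, the mean of the filters, and the minimizer of the mean energy. Their main result \cite[Props.~4.7, 4.8, 4.10]{KS25} states that each of them satisfies
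\begin{equation}\label{eq:KS}
 \|\hx(t)-\hx_\bs(t)\|_{P_\bs(t)}\le c\,\delta_\bs,\quad t\in[0,T],
 \qquad \delta_\bs=\E\big[\|\cS_\sigma-\cS_\bs\|_1\big],
\end{equation}
where $\hx_\bs$ and $P_\bs$ are the Kalman filter and the precision matrix of the true model. The constant comes from repeated use of Gronwall's lemma and depends on $T$ and on the data. The sequel \cite{KS25b} treats risk averse estimators, again on a fixed interval.

On long intervals the following is known. Bishop, Del Moral, and Pathiraja \cite{BDP18} prove time-uniform estimates for perturbations of the Riccati flow when the signal dynamics are known. Errors in the dynamics can make a filter diverge \cite{Fit71}, and for unstable systems arbitrarily small errors suffice \cite{KGIB23}. Banks of filters go back to Magill \cite{Mag65}, and rules which select a filter by its residual converge under excitation conditions \cite{HAAP09,CNPK15}. Closest to our lower bounds is the work of Kjellqvist \cite{Kje23}, building on \cite{KR21}. For a given finite set of time discrete models he bounds the minimax gain from the disturbances to the state error by one Riccati recursion for each pair of models, and he observes in examples that it stays bounded for stable or distinguishable pairs. To our knowledge the order of the error in \eqref{eq:KS}, jointly in the horizon and in the size of the uncertainty, has not been determined.

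We determine it for models from a compact set on which $(A,B)$ is controllable and $(A,C)$ is detectable. Let $\|x_0\|$ and the energy of the disturbances be at most one. Let $\alpha$ be the largest real part of an eigenvalue of $A_\bs$, and let $k$ be the largest size of a Jordan block with this real part. For $T\ge1$ and $\delta=\delta_\bs\le1$ the error on $[0,T]$ is at most a constant times the following quantities.
\begin{center}
\begin{tabular}{lccc}
\toprule
 & $\alpha<0$ & $\alpha=0$ & $\alpha>0$\\
\midrule
estimators of \cite{KS25} & $\delta$ & $\delta T^{k-1/2}$ & $\delta T^{k-1}\ee^{\alpha T}$\\
switching estimator & $\delta$ & $\min\{\delta T^{k-1/2},\delta^{1/(2k)}\}$ & $\min\{\delta T^{k-1}\ee^{\alpha T},1\}$\\
\bottomrule
\end{tabular}
\end{center}
The constants depend on $B$, $C$, the compact set, and $A_\bs$, but not on $T$, $\delta$, or $|\Sigma|$. The first row is Theorem~\ref{thm:three}; for the filter of the mean model that model must belong to the compact set as well. The second row is Theorem~\ref{thm:switch}. It requires that the energy bound is known and that the uncertainty of $A$ acts in a fixed subspace satisfying a nonresonance condition. This condition holds, for instance, for oscillators with measured position and uncertain stiffness and damping. No excitation is assumed.

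For small $\delta$ both rows are attained by families of two models, and the second one is a lower bound for every estimator (Theorem~\ref{thm:lower}). If nonresonance fails, arbitrarily small uncertainties force the error of every estimator to be unbounded in time (Proposition~\ref{prop:res}). If the uncertainty is unstructured and $C$ is not injective, the first row is optimal among all estimators. Lastly, Theorem~\ref{thm:iff} makes no assumption on the model and characterizes when \eqref{eq:KS} can hold locally with a constant independent of $T$.

Section~\ref{sec:KF} collects what we need about a single Kalman filter. The uncertainty and the estimators are described in Section~\ref{sec:unc}. Section~\ref{sec:err} contains the upper and the lower bounds, and in Section~\ref{sec:ex} they are applied to the two examples of \cite{KS25}.

We close the introduction with some notation. By $\|\cdot\|$ we mean the Euclidean or the spectral norm and by $\|\cdot\|_F$ the Frobenius norm, and $\|x\|_M^2=x^\top Mx$. The spaces $L^2(0,t)$, $H^1(0,t)$, and $C([0,t])$ of vector valued functions are written $\cL_0^t$, $\cH_0^t$, and $\cC_0^t$. For $z\in\cH_0^t$ we put
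\[
 [z]_{A,t}=\|z(0)\|+\|\dot z-Az\|_{\cL_0^t}.
\]
The letter $c\ge1$ stands for a constant which may change from line to line, and $a\asymp b$ means $a/c\le b\le ca$.

\section{The Kalman filter}\label{sec:KF}

The matrices $B\in\R^{n,m}$ and $C\in\R^{r,n}$ are fixed. A \emph{model} is a tuple $\cS=(A,\Gamma,R,Q)$ with $\Gamma$, $R$, $Q$ symmetric and positive definite, and $\|\cdot\|_1$ is the sum of the norms of the four components. For data $(x_0,y)\in\R^n\times\cL_0^T$ the Kalman filter of $\cS$ is given by
\begin{alignat}{2}
 \dot{\hx}&=A\hx+K\nu,\qquad K=\Pi C^\top Q^{-1},\quad \nu=y-C\hx,\qquad&\hx(0)&=x_0,\label{eq:KF}\\
 \dot\Pi&=A\Pi+\Pi A^\top-\Pi C^\top Q^{-1}C\Pi+BRB^\top,&\Pi(0)&=\Gamma.\label{eq:Ric}
\end{alignat}
The matrix $\Pi(t)$ exists and is positive definite for all $t\ge0$. The precision $P=\Pi^{-1}$ solves \eqref{eq:Ric} with $(-A^\top,C^\top,B^\top,\Gamma^{-1},Q^{-1},R^{-1})$ in place of $(A,B,C,\Gamma,R,Q)$. We write $F=A-KC$, denote the transition matrix of $F$ by $\Phi(t,s)$, and call
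\[
 \eps(t)=\Big(\int_0^t\|\nu\|_{Q^{-1}}^2\dd s\Big)^{1/2}
\]
the \emph{residual}. Its meaning is explained by the following known result, see \cite{Wil04} and \cite[Lem.~2.5]{KS25}.

\begin{lemma}\label{lem:energy}
Among all disturbances which produce the output $y$ on $(0,t)$ and the final state $x(t)=\xi$, the minimum of the energy
$\|\eta\|_{\Gamma^{-1}}^2+\int_0^t\|v\|_{R^{-1}}^2+\|\mu\|_{Q^{-1}}^2\dd s$ equals
\[
 \cV(t,\xi)=\|\xi-\hx(t)\|_{P(t)}^2+\eps(t)^2 .
\]
\end{lemma}

Since $\hx$ and $\nu$ are linear in the data, different horizons can only be compared after a normalization.

\begin{definition}
Let $\rho>0$. The data $(x_0,y)$ are \emph{$\rho$-admissible} for $\cS$ if $\|x_0\|\le\rho$ and $y$ is produced on $(0,T)$ by disturbances of energy at most $\rho^2$. Equivalently, $\|x_0\|\le\rho$ and $\eps(T)\le\rho$.
\end{definition}

We also recall the comparison with other gains. For every $L\in\R^{n,r}$ equation \eqref{eq:Ric} can be written as
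\begin{equation}\label{eq:square}
 \dot\Pi=(A-LC)\Pi+\Pi(A-LC)^\top+BRB^\top+LQL^\top-(L-K)Q(L-K)^\top .
\end{equation}
For constant $L$ and $A_L=A-LC$ variation of constants gives
\begin{equation}\label{eq:comp}
 \Pi(t)\le \ee^{tA_L}\Gamma\ee^{tA_L^\top}+\int_0^t\ee^{sA_L}(BRB^\top+LQL^\top)\ee^{sA_L^\top}\dd s .
\end{equation}

\section{Kalman filtering for uncertain systems}\label{sec:unc}

\subsection{Modeling uncertain parameters}

A \emph{family} consists of models $\cS_\sigma$ indexed by a finite ordered set $\Sigma$ with arbitrary probability weights. This includes the uniformly weighted product families of \cite{KS25}. The objects of Section~\ref{sec:KF} which belong to $\cS_\sigma$ carry the index $\sigma$, and the mean deviation $\delta_\sigma$ is defined for every $\sigma\in\Sigma$ as in \eqref{eq:KS}. Averaging the triangle inequality yields
\begin{equation}\label{eq:triangle}
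 \|\cS_\sigma-\cS_{\sigma'}\|_1\le\delta_\sigma+\delta_{\sigma'} .
\end{equation}

\begin{definition}
A model is \emph{regular} if $(A,B)$ is controllable and $(A,C)$ is detectable. A \emph{regular set} is a compact set of regular models.
\end{definition}

Often only some of the state equations are uncertain. We express this by a subspace $\cU\subset\R^n$ containing the ranges of all differences $A_\sigma-A_{\sigma'}$. The choice $\cU=\R^n$ is always possible and is called unstructured.

\begin{definition}\label{def:nonres}
A model is \emph{nonresonant} with respect to $\cU$ if for every eigenvalue $\lambda$ of $A$ with $\re\lambda\ge0$ and every $b\in\mathbb C^n$
\[
 (\lambda-A)b\in\cU+\mathrm i\,\cU\quad\text{and}\quad Cb=0\qquad\text{imply}\qquad b=0 .
\]
\end{definition}

This is the dual form of the classical condition of regulator theory \cite{Fra77}: no such eigenvalue is an invariant zero of the system with inputs in $\cU$ and output matrix $C$. It holds for every $\cU$ if $A$ is Hurwitz or if $C$ is injective.

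\subsection{Three averaged estimators}

By an \emph{estimator} we mean any rule which computes a vector $\hx(t)$ from $t$, $x_0$, and $y|_{(0,t)}$. It may depend on the family, on $\rho$, and on $T$, but not on $\bs$. The estimators of \cite{KS25} are the Kalman filter $\hx_\E$ of the mean model $\cS_\E=\E[\cS_\sigma]$ and
\[
 \hx_\varnothing=\E[\hx_\sigma],\qquad \hx_{\mathrm E}=\E[P_\sigma]^{-1}\,\E[P_\sigma\hx_\sigma].
\]
The last one minimizes $\E[\cV_\sigma(t,\cdot)]$. None of them makes use of the residuals.

\subsection{Selecting a consistent model}

By Lemma~\ref{lem:energy} a model whose residual exceeds $\rho$ cannot have produced $\rho$-admissible data. We discard such models and follow the most central of the remaining ones.

\begin{definition}\label{def:switch}
Let $\hx_{\mathrm m}(t)=\hx_\sigma(t)$, where $\sigma$ is the first minimizer of $\eps_\sigma(t)$ in $\Sigma$. For given $\rho>0$ let $\hx_{\mathrm c}(t)=\hx_\sigma(t)$, where $\sigma$ is the first minimizer of $\delta_\sigma$ in
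\[
 \Sigma(t)=\{\sigma\in\Sigma:\eps_\sigma(t)\le\rho\}.
\]
If $\Sigma(t)$ is empty we put $\hx_{\mathrm c}(t)=\hx_{\mathrm m}(t)$.
\end{definition}

Both estimators need the same bank of filters as $\hx_\varnothing$ and one scalar integral per filter. The sets $\Sigma(t)$ decrease, so for admissible data $\hx_{\mathrm c}$ switches at most $|\Sigma|-1$ times. Selection by the least residual is a known device \cite{HAAP09}. Choosing a candidate consistent with the data, and bounding errors from below by two such candidates, are standard principles of optimal recovery \cite{MR77}. Our contribution is the evaluation of the resulting errors.

\section{Error analysis}\label{sec:err}

We keep the error measure of \eqref{eq:KS} and put
\[
 W_T(\hx,\bs)=\sup\|\hx(t)-\hx_\bs(t)\|_{P_\bs(t)},
\]
where the supremum is taken over $t\in[0,T]$ and all data which are $\rho$-admissible for $\cS_\bs$. The estimates are expressed by two functions of the system matrix. For positive semidefinite $M$ let $X_M$ solve
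\begin{equation}\label{eq:X}
 \dot X_M=A^\top X_M+X_MA-X_M^2+M,\qquad X_M(0)=0,
\end{equation}
and define for $t,\delta\ge0$
\begin{equation}\label{eq:gomega}
 g_A(t)=\Big(\int_0^{t+1}\|\ee^{sA}\|_F^2\dd s\Big)^{1/2},\qquad
 \omega_A(t,\delta)=\big(\tr X_{\delta^2\Id}(t+1)\big)^{1/2}.
\end{equation}
Their orders of magnitude are the two rows of the table in the introduction, see Lemma~\ref{lem:asym}. Unlike the table, they give estimates which remain uniform when eigenvalues merge or cross the imaginary axis.

Unless stated otherwise, $\cK$ is a regular set, and constants depend only on $B$, $C$, $\cK$, and, where it occurs, on $\cU$.

\subsection{Technical preparations}

The first two lemmas are classical for a single model, see \cite{KalB61,BD17}; for time-uniform perturbation estimates of the Riccati flow compare \cite{BDP18}. We include proofs because uniform constants are needed.

\begin{lemma}\label{lem:det}
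For every compact set of detectable pairs $(\mathbf A,\mathbf C)$ there are $c,\gamma>0$ such that each pair admits a gain $L$ with $\|L\|\le c$ and $\|\ee^{t(\mathbf A-L\mathbf C)}\|\le c\,\ee^{-\gamma t}$ for $t\ge0$. Moreover,
\[
 \|z\|_{\cL_0^t}\le c\big([z]_{\mathbf A,t}+\|\mathbf Cz\|_{\cL_0^t}\big),\qquad t\ge0,\ z\in\cH_0^t .
\]
\end{lemma}

\begin{proof}
A stabilizing gain and a strict Lyapunov matrix for one pair serve all pairs in a neighborhood, and finitely many such neighborhoods cover the set. The last estimate follows from $\dot z=(\mathbf A-L\mathbf C)z+(\dot z-\mathbf Az)+L\mathbf Cz$ and Young's inequality for convolutions.
\end{proof}

For two models $\cS_1$, $\cS_2$ and common data we use the notation
\[
 \Delta=A_2-A_1,\qquad d=\|\cS_2-\cS_1\|_1,\qquad e=\hx_2-\hx_1 .
\]
Since $\nu_2=\nu_1-Ce$, the filter equations give $e(0)=0$ and
\begin{equation}\label{eq:err}
 \dot e=A_2e+\Delta\hx_1+K_2\nu_2-K_1\nu_1=F_2e+\Delta\hx_1+(K_2-K_1)\nu_1 .
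\end{equation}

\begin{lemma}\label{lem:stab}
There are $c,\gamma>0$ such that for all models in $\cK$ and $t\ge s\ge0$
\begin{equation}\label{eq:stab}
 \|\Pi(t)\|+\|P(t)\|\le c,\qquad\|\Phi(t,s)\|\le c\,\ee^{-\gamma(t-s)} .
\end{equation}
For $\cS_1,\cS_2\in\cK$ we have $\|K_2(t)-K_1(t)\|\le cd$ and
\begin{equation}\label{eq:basic}
 \|e(t)\|\le c\,\|\Delta\hx_1\|_{\cC_0^t}+c\,d\,\eps_1(t).
\end{equation}
\end{lemma}

\begin{proof}
The bound for $\Pi$ follows from \eqref{eq:comp} and Lemma~\ref{lem:det}. The same argument applies to $P$, because $(-A^\top,B^\top)$ is observable.

For $a\in\R^n$ let $p(s)=\Phi(t,s)^\top a$ and $V=p^\top\Pi p$. By \eqref{eq:square} with $L=K$,
\[
 \dot p=-A^\top p+C^\top K^\top p,\qquad \dot V=\|B^\top p\|_R^2+\|K^\top p\|_Q^2 .
\]
The observability Gramians of $(-A^\top,B^\top)$ over a unit interval are uniformly positive definite on $\cK$. Hence, for $0\le s\le t-1$,
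\[
 V(s+1)\le c\|p(s+1)\|^2\le c\int_s^{s+1}\|B^\top p\|^2+\|K^\top p\|^2\dd s'\le c\big(V(s+1)-V(s)\big).
\]
Thus $V$ is nondecreasing and $V(s)\le(1-1/c)V(s+1)$. Since $V\asymp\|p\|^2$, this proves \eqref{eq:stab}.

The difference $D=\Pi_2-\Pi_1$ satisfies $\dot D=F_2D+DF_1^\top+\Xi$ with
\[
 \Xi=\Delta\Pi_1+\Pi_2\Delta^\top-\Pi_2C^\top(Q_2^{-1}-Q_1^{-1})C\Pi_1+B(R_2-R_1)B^\top .
\]
As $\|D(0)\|+\|\Xi(t)\|\le cd$, variation of constants and \eqref{eq:stab} give $\|D(t)\|\le cd$, and the bound for $K_2-K_1$ follows. Finally, \eqref{eq:basic} results from the second form of \eqref{eq:err}, from \eqref{eq:stab}, and from the Cauchy--Schwarz inequality.
\end{proof}

It remains to estimate $\Delta\hx_1$. The filter equation shows that
\begin{equation}\label{eq:x1}
 [\hx_1]_{A_1,t}\le c\big(\|x_0\|+\eps_1(t)\big),
\end{equation}
which allows $\hx_1$ to grow. The next lemma shows that, under nonresonance, a second model can only be consistent with the data if $\Delta\hx_1$ is bounded in $L^2$. It is essential that the constant does not deteriorate when $\Delta$ becomes small or loses rank.

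\begin{lemma}\label{lem:L2}
Let all models in $\cK$ be nonresonant with respect to $\cU$. If $\cS_1,\cS_2\in\cK$ and $\ran\Delta\subset\cU$, then
\[
 \|\Delta\hx_1\|_{\cL_0^t}\le c\big(\|x_0\|+\eps_1(t)+\eps_2(t)\big).
\]
\end{lemma}

\begin{proof}
Write $\det(\lambda-A_1)=\lambda^n+\sum_{j<n}a_j\lambda^j$ and put $u_j=\Delta A_1^j\hx_1$. These functions take values in $\cU$ and satisfy $\dot u_j=u_{j+1}+\Delta A_1^jK_1\nu_1$. By the Cayley--Hamilton theorem $u_n=-\sum_{j<n}a_ju_j$. On $\R^n\times\cU^n$ define
\[
 \mathbf A(b,w_0,\dots,w_{n-1})=\Big(A_2b+w_0,\,w_1,\dots,w_{n-1},\,-\sum_{j<n}a_jw_j\Big),
\]
and $\mathbf C(b,w_0,\dots,w_{n-1})=Cb$. By the first form of \eqref{eq:err} and $Ce=\nu_1-\nu_2$, the function $z=(e,u_0,\dots,u_{n-1})$ satisfies
\[
 [z]_{\mathbf A,t}+\|\mathbf Cz\|_{\cL_0^t}\le c\big(\|x_0\|+\eps_1(t)+\eps_2(t)\big).
\]

We check that $(\mathbf A,\mathbf C)$ is detectable. Let $\re\lambda\ge0$, and let the complex vector $(b,w_0,\dots,w_{n-1})$ lie in the kernels of $\lambda-\mathbf A$ and $\mathbf C$. Then
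\[
 w_j=\lambda^jw_0,\qquad\det(\lambda-A_1)\,w_0=0,\qquad(\lambda-A_2)b=w_0,\qquad Cb=0 .
\]
If $w_0\ne0$, then $\lambda$ is an eigenvalue of $A_1$ and $(\lambda-A_1)b=w_0+\Delta b\in\cU+\mathrm i\,\cU$. Nonresonance gives $b=0$ and thus $w_0=0$, a contradiction. So all $w_j$ vanish, and detectability of $(A_2,C)$ gives $b=0$.

The pair $(\mathbf A,\mathbf C)$ depends continuously on $(\cS_1,\cS_2)$, which ranges over the compact subset of $\cK^2$ defined by $\ran\Delta\subset\cU$. Lemma~\ref{lem:det} now bounds $z$, and in particular $u_0$, in $\cL_0^t$.
\end{proof}

To pass from this bound to a pointwise one we study the functional
\[
 J_M(z)=\int_0^\tau\|\dot z-Az\|^2+z^\top Mz\dd s,\qquad z\in\cH_0^\tau .
\]
By linear-quadratic control theory \cite[Thm.~37]{Son98} the solution of \eqref{eq:X} is global and positive semidefinite, and
\begin{equation}\label{eq:LQ}
 \xi^\top X_M(\tau)\xi=\min\{J_M(z):z(0)=\xi\}.
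\end{equation}
Thus $X_M(\tau)$ is nondecreasing in $\tau$ and in $M$. A trace identity transfers this monotonicity to the final values of $z$. Its proof uses the classical linearization of Riccati equations \cite{Rei72}.

\begin{lemma}\label{lem:trace}
For $\tau>0$ and $M\ge0$ there is a symmetric matrix $Z_M$ such that
\[
 a^\top Z_Ma=\max\big\{(a^\top z(\tau))^2:z(0)=0,\ J_M(z)\le1\big\},\qquad a\in\R^n .
\]
It satisfies $\tr(MZ_M)=\tr X_M(\tau)$, and $Z_0=\int_0^\tau\ee^{sA}\ee^{sA^\top}\dd s$.
\end{lemma}

\begin{proof}
On $\{z\in\cH_0^\tau:z(0)=0\}$ the form $J_M$ comes from an inner product $\langle\cdot,\cdot\rangle$. Put
\[
 H=\begin{bmatrix}A&\Id\\M&-A^\top\end{bmatrix},\qquad
 \Psi=\ee^{\tau H}=\begin{bmatrix}\Psi_{11}&\Psi_{12}\\\Psi_{21}&\Psi_{22}\end{bmatrix},
\]
and let $\dot\zeta=A\zeta+p$, $\dot p=M\zeta-A^\top p$ with $\zeta(0)=0$. Differentiating $p^\top z$ shows that $p(\tau)^\top z(\tau)=\langle\zeta,z\rangle$ whenever $z(0)=0$. If $p(\tau)=0$, the choice $z=\zeta$ gives $p=\dot\zeta-A\zeta=0$. Hence $\Psi_{22}$ is invertible for every $\tau\ge0$.

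Let $Z_M=\Psi_{12}\Psi_{22}^{-1}$. The solution with $p(\tau)=a$ has $\zeta(\tau)=Z_Ma$, and $\zeta$ represents the functional $z\mapsto a^\top z(\tau)$. If $\zeta'$ belongs to $a'$ in the same way, then $a^\top Z_Ma'=\langle\zeta,\zeta'\rangle$. Therefore $Z_M$ is symmetric and $a^\top Z_Ma$ is the squared norm of the functional. For $M=0$ the stated formula follows by variation of constants.

From $\dot\Psi=\Psi H$ we get $\dot\Psi_{21}=\Psi_{21}A+\Psi_{22}M$ and $\dot\Psi_{22}=\Psi_{21}-\Psi_{22}A^\top$. So $\Psi_{22}^{-1}\Psi_{21}$ solves \eqref{eq:X}, and $\Psi_{22}^{-1}\dot\Psi_{22}=X_M-A^\top$. From $\dot\Psi=H\Psi$ we get $\dot\Psi_{22}\Psi_{22}^{-1}=MZ_M-A^\top$. These two matrices are similar and hence have the same trace.
\end{proof}

\begin{lemma}\label{lem:interp}
The following holds for $t\ge0$ and $\|\Delta\|\le\delta$, with $c$ depending only on $n$ and on upper bounds for $\|A\|$ and $\delta$.
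\begin{enumerate}
\item The function $\omega_A$ is nondecreasing in both variables, and
\begin{gather*}
 \delta/c\le\omega_A(t,\delta)\le\min\{\delta g_A(t),c\},\\
 \omega_A(t,2\delta)\le2\,\omega_A(t,\delta),\qquad\omega_{A+\Delta}(t,\delta)\le\sqrt3\,\omega_A(t,\delta).
\end{gather*}
\item Every $z\in\cH_0^t$ satisfies
\[
 \|z\|_{\cC_0^t}\le c\,g_A(t)\,[z]_{A,t},\qquad
 \|\Delta z\|_{\cC_0^t}\le c\,\omega_A(t,\delta)\big([z]_{A,t}+\|\Delta z\|_{\cL_0^t}\big).
\]
\item There are $z^g,z^\omega\in\cH_0^t$ with $[z^g]_{A,t}\le1$, $[z^\omega]_{A,t}+\delta\|z^\omega\|_{\cL_0^t}\le1$, and
\[
 \|z^g(t)\|\ge g_A(t)/c,\qquad\delta\|z^\omega(t)\|\ge\omega_A(t,\delta)/c .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
(i) We use \eqref{eq:LQ} with $\tau=t+1$ and $M=\delta^2\Id$. Monotonicity and the estimate for $2\delta$ are immediate. The two upper bounds come from $z=\ee^{sA}\xi$ and $z=\ee^{-s}\xi$. The lower bound follows from $\|z(0)\|^2\le c\int_0^1\|\dot z-Az\|^2+\|z\|^2\dd s$. For the last inequality note that
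\[
 \|\dot z-(A+\Delta)z\|^2+\delta^2\|z\|^2\le3\big(\|\dot z-Az\|^2+\delta^2\|z\|^2\big).
\]

(ii) The right hand sides are nondecreasing in $t$, so it suffices to estimate the values at time $t$. Define $\tilde z$ on $[0,t+1]$ by $\tilde z(s)=sz(0)$ for $s\le1$ and $\tilde z(s)=z(s-1)$ for $s\ge1$. For $M=\Delta^\top\Delta$ we have $J_M(\tilde z)^{1/2}\le c([z]_{A,t}+\|\Delta z\|_{\cL_0^t})$. Applying Lemma~\ref{lem:trace} to the rows of $\Delta$ and using $M\le\delta^2\Id$ we find
\[
 \|\Delta z(t)\|^2\le\tr(\Delta Z_M\Delta^\top)\,J_M(\tilde z)=\tr X_M(t+1)\,J_M(\tilde z)\le\omega_A(t,\delta)^2J_M(\tilde z).
\]
In the same way $\|z(t)\|^2\le\tr(Z_0)J_0(\tilde z)=g_A(t)^2J_0(\tilde z)$.

(iii) Take $M=0$ or $M=\delta^2\Id$, respectively, and let $\tilde z$ be a maximizer in Lemma~\ref{lem:trace} for a leading unit eigenvector $a$ of $Z_M$. Then $\|\tilde z(t+1)\|^2\ge\tr(Z_M)/n$ and $\|\tilde z(1)\|\le\ee^{\|A\|}$. Since $\tr Z_0=g_A(t)^2$ and $\delta^2\tr Z_{\delta^2\Id}=\omega_A(t,\delta)^2$, the function $\tilde z(\cdot+1)/(2+\ee^{\|A\|})$ has the required properties.
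\end{proof}

The last preparation identifies the orders of $g_A$ and $\omega_A$.

\begin{lemma}\label{lem:asym}
Let $\alpha$ be the largest real part of an eigenvalue of $A$ and $k$ the largest size of a Jordan block with this real part. For $t\ge0$ and $0<\delta\le1$, with constants depending only on $A$,
\[
\begin{array}{lll}
 g_A(t)\asymp1, & \omega_A(t,\delta)\asymp\delta, &\text{if }\alpha<0,\\[2pt]
 g_A(t)\asymp(1+t)^{k-1/2}, & \omega_A(t,\delta)\asymp\min\{\delta g_A(t),\delta^{1/(2k)}\},\quad&\text{if }\alpha=0,\\[2pt]
 g_A(t)\asymp(1+t)^{k-1}\ee^{\alpha t},\quad& \omega_A(t,\delta)\asymp\min\{\delta g_A(t),1\},&\text{if }\alpha>0 .
\end{array}
\]
\end{lemma}

\begin{proof}
The Jordan form gives $\|\ee^{sA}\|_F\asymp(1+s)^{k-1}\ee^{\alpha s}$ and hence the statements on $g_A$. Lemma~\ref{lem:interp}(i) settles the case $\alpha<0$ and all upper bounds except $\omega_A\le c\,\delta^{1/(2k)}$ for $\alpha=0$.

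To prove this one, put $\kappa=\delta^{1/k}$ and $\chi(s)=s^{k-1}\ee^{-\kappa s}/(k-1)!$. By scaling, $\int_0^\infty|\chi^{(j)}|^2\dd s\le c\,\kappa^{2j-2k+1}$ for $0\le j\le k$. If $\xi$ is a generalized eigenvector for an eigenvalue $\lambda$ on the imaginary axis, then $(A-\lambda)^k\xi=0$, and
\[
 z(s)=\ee^{\lambda s}\sum_{j=0}^{k-1}\chi^{(k-1-j)}(s)\,(A-\lambda)^j\xi
\]
satisfies $z(0)=\xi$ and $\dot z-Az=\ee^{\lambda s}\chi^{(k)}\xi$. For its real and imaginary parts, and for every $\tau$, the value of $J_{\delta^2\Id}$ is at most $c(\kappa+\delta^2\kappa^{1-2k})\|\xi\|^2=2c\kappa\|\xi\|^2$. For a generalized eigenvector of any other eigenvalue, $z=\ee^{sA}\xi$ gives the bound $c\delta^2\|\xi\|^2\le c\kappa\|\xi\|^2$. The real and imaginary parts of a Jordan basis span $\R^n$, so \eqref{eq:LQ} yields $\omega_A(t,\delta)^2\le c\kappa$.

For the lower bounds we apply Lemma~\ref{lem:interp}(ii) to $z^g$ with $\Delta=\delta\,\Id$. Since $\|z^g(s)\|\le c\,g_A(s)$ for $s\le t$, we obtain
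\[
 \delta g_A(t)\le c\,\omega_A(t,\delta)\big(1+\delta\|g_A\|_{\cL_0^t}\big).
\]
If $\alpha>0$, then $\|g_A\|_{\cL_0^t}\le c\,g_A(t)$, and the claim follows. If $\alpha=0$, then $\|g_A\|_{\cL_0^t}\le c(1+t)^k$, so $\omega_A(t,\delta)\ge\delta g_A(t)/c$ as long as $1+t\le\delta^{-1/k}$. At the end of this range $\delta g_A(t)\asymp\delta^{1/(2k)}$, and monotonicity covers larger $t$.
\end{proof}

\subsection{Worst case error estimation}

We first treat the averaged estimators. The bound separates the uncertainty of the dynamics from that of the covariances, and only the former is amplified over time.

\begin{theorem}\label{thm:three}
Let $\cK$ be a regular set and let $\hx$ be one of $\hx_\E$, $\hx_\varnothing$, $\hx_{\mathrm E}$ for a family in $\cK$. In the case of $\hx_\E$ assume also that $\cS_\E\in\cK$. Then for all $T,\rho>0$ and $\bs\in\Sigma$
\[
 W_T(\hx,\bs)\le c\rho\Big(g_{A_\bs}(T)\,\E\big[\|A_\sigma-A_\bs\|\big]+\delta_\bs\Big)\le c'\rho\,g_{A_\bs}(T)\,\delta_\bs,
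\]
where $c$ and $c'$ depend only on $B$, $C$, and $\cK$. In particular, if $A_\bs$ is Hurwitz, then \eqref{eq:KS} holds for $\rho$-admissible data with a constant independent of $T$.
\end{theorem}

\begin{proof}
Take $\cS_1=\cS_\bs$. For every $\cS_2\in\cK$ and $t\le T$, the estimates \eqref{eq:basic}, \eqref{eq:x1}, and Lemma~\ref{lem:interp}(ii) give
\begin{equation}\label{eq:pair}
 \|\hx_2(t)-\hx_\bs(t)\|\le c\rho\big(g_{A_\bs}(T)\|A_2-A_\bs\|+\|\cS_2-\cS_\bs\|_1\big).
\end{equation}
By \eqref{eq:stab} the weighted norm is equivalent to the Euclidean one. For $\hx_\E$ we take $\cS_2=\cS_\E$ and use the convexity of the norms. For $\hx_\varnothing$ we take $\cS_2=\cS_\sigma$ and average. The same works for $\hx_{\mathrm E}$, because
\[
 \hx_{\mathrm E}-\hx_\bs=\E[P_\sigma]^{-1}\E[P_\sigma(\hx_\sigma-\hx_\bs)]
\]
and $c^{-1}\Id\le P_\sigma\le c\,\Id$. The second inequality holds since $g_A\ge1/c$ by Lemma~\ref{lem:interp}(i).
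\end{proof}

For the switching estimators the factor $\delta g_A$ can be replaced by the smaller quantity $\omega_A$, which is bounded in time for every $A$.

\begin{theorem}\label{thm:switch}
Let $\cK$ be a regular set and consider a family in $\cK$. For $\bs\in\Sigma$ let either $\hx=\hx_{\mathrm c}$ and $\delta=\delta_\bs$, or $\hx=\hx_{\mathrm m}$ and $\delta=\max_\sigma\|\cS_\sigma-\cS_\bs\|_1$. Then $W_T(\hx,\bs)\le c\rho\,g_{A_\bs}(T)\,\delta$ for all $T,\rho>0$.

If in addition all models in $\cK$ are nonresonant with respect to $\cU$ and $\ran(A_\sigma-A_{\sigma'})\subset\cU$ for all $\sigma,\sigma'\in\Sigma$, then
\begin{equation}\label{eq:main}
 W_T(\hx,\bs)\le c\rho\,\omega_{A_\bs}(T,\delta),
\end{equation}
where $c$ depends only on $B$, $C$, $\cK$, and $\cU$.
\end{theorem}

\begin{proof}
Fix admissible data and $t\le T$. Let $\cS_1=\cS_\bs$, and let $\cS_2=\cS_\sigma$ be the model selected at time $t$. We claim that
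\[
 \eps_1(t)\le\rho,\qquad\eps_2(t)\le\rho,\qquad d\le2\delta .
\]
For $\hx_{\mathrm m}$ this is clear from the definition. For $\hx_{\mathrm c}$ we have $\bs\in\Sigma(t)$, hence $\sigma\in\Sigma(t)$ and $\delta_\sigma\le\delta_\bs$, and \eqref{eq:triangle} gives the bound for $d$. The first assertion now follows from \eqref{eq:pair}.

Under the additional assumptions, \eqref{eq:x1} and Lemma~\ref{lem:L2} give $[\hx_1]_{A_1,t}+\|\Delta\hx_1\|_{\cL_0^t}\le c\rho$. By \eqref{eq:basic} and Lemma~\ref{lem:interp}(i), (ii),
\[
 \|e(t)\|_{P_1(t)}\le c\rho\big(\omega_{A_1}(t,2\delta)+2\delta\big)\le c\rho\,\omega_{A_1}(T,\delta).\qedhere
\]
\end{proof}

\begin{remark}
Knowledge of $\rho$ serves only to replace the maximal deviation by the mean deviation, since $\hx_{\mathrm m}$ does not use it. Further, for fixed $T$ the conclusions of Lemma~\ref{lem:stab} hold on $[0,T]$ for any compact set of models, with constants depending on $T$. So for admissible data $\hx_{\mathrm c}$ satisfies \eqref{eq:KS} even without regularity and nonresonance.
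\end{remark}

\subsection{Optimality of the estimates}

Regularity is an open property. We can therefore fix $\delta_*\in(0,1]$ such that the models $(A+\Delta,\Gamma,R,Q)$ with $(A,\Gamma,R,Q)\in\cK$ and $\|\Delta\|\le\delta_*$ form a regular set, and we apply Lemma~\ref{lem:stab} to this larger set. By the \emph{pair} $(\cS_1,\Delta)$ we mean the family consisting of $\cS_1$ and $\cS_2=(A_1+\Delta,\Gamma_1,R_1,Q_1)$ with equal weights. It is a family in the sense of \cite{KS25}, and $\delta_1=\delta_2=\|\Delta\|/2$.

Suppose that some data are $c$-admissible for both models. After multiplying them by $\rho/c$, the triangle inequality and \eqref{eq:stab} show that every estimator satisfies
\begin{equation}\label{eq:two}
 \max_{i=1,2}W_T(\hx,i)\ge\rho\,\|e\|_{\cC_0^T}/c,
\end{equation}
where $e$ belongs to the original data. We shall mostly use data of the form $(0,Cz)$ with $z\in\cH_0^T$. For such data $w=\hx_i-z$ solves
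\begin{equation}\label{eq:w}
 \dot w=F_iw-(\dot z-A_iz),\qquad w(0)=-z(0),
\end{equation}
and $\nu_i=-Cw$. Consequently, by \eqref{eq:stab},
\begin{equation}\label{eq:track}
 \|\hx_i-z\|_{\cC_0^T}+\eps_i(T)\le c\,[z]_{A_i,T} .
\end{equation}

\begin{lemma}\label{lem:sep}
Let $\cS_1\in\cK$, $\|\Delta\|\le\delta_*$, and $T\ge1$.
\begin{enumerate}
\item There are data, $c$-admissible for both models, with $\|e\|_{\cC_0^T}\ge\|\Delta\|/c$.
\end{enumerate}
Now let $[z]_{A_1,T}\le1$ and $\theta>0$, and let $b,q$ be unit vectors with $q^\top z(T)=\|z(T)\|$. For the data $(0,Cz)$ we have $\eps_1(T)\le c$ and the following.
\begin{enumerate}[start=2]
\item If $\Delta=\theta bq^\top$, then $\|e\|_{\cC_0^T}\ge\theta(\|z(T)\|/c-c)$ and $\eps_2(T)\le c(1+\theta\|z\|_{\cL_0^T})$.
\item If $Cb=0$, $\theta\le\frac12$, and $A_2=GA_1G^{-1}$ with $G=\Id+\theta bq^\top$, then $\|e(T)\|\ge\theta(\|z(T)\|-c)$ and $\eps_2(T)\le c$.
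\end{enumerate}
\end{lemma}

\begin{proof}
(i) Choose a unit vector $x_0$ with $\|\Delta x_0\|=\|\Delta\|$, and let $y(t)=C\ee^{tA_1}x_0$ for $t<1$ and $y(t)=0$ afterwards. From $\dot\hx_i=F_i\hx_i+K_iy$ and \eqref{eq:stab} we get $\eps_i(T)\le c$. On $(0,1)$ we have $\hx_1(t)=\ee^{tA_1}x_0$ and $\nu_1=0$. Hence \eqref{eq:err} gives, for $h\le1$,
\[
 e(h)=\int_0^h\Phi_2(h,s)\Delta\ee^{sA_1}x_0\dd s,\qquad\|e(h)-h\Delta x_0\|\le ch^2\|\Delta\| .
\]
It remains to take $h=1/(2c)$.

(ii) The bounds for the residuals follow from \eqref{eq:track}. For $T-h\le s\le T$ and $h\le1$, variation of constants and \eqref{eq:track} yield $\|\hx_1(s)-z(T)\|\le ch\|z(T)\|+c$. With $h=1/(2c)$ we obtain $q^\top\hx_1(s)\ge\|z(T)\|/2-c$ on this interval. On the other hand, integrating the second form of \eqref{eq:err} gives
\[
 \theta\int_{T-h}^Tq^\top\hx_1\dd s\le c\,\|e\|_{\cC_0^T}+c\,\theta .
\]

(iii) Here $\Delta=\theta(bq^\top A_1-A_1bq^\top)G^{-1}$, so $\|\Delta\|\le4\theta\|A_1\|$ and $\|F_2-F_1\|\le c\theta$. Put $f=\dot z-A_1z$. Then $CGz=Cz$ and $G\dot z-A_2Gz=Gf$. Thus \eqref{eq:track}, applied to $Gz$, gives $\eps_2(T)\le c$. By \eqref{eq:w} the difference $\tilde w=(\hx_2-Gz)-(\hx_1-z)$ solves
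\[
 \dot{\tilde w}=F_2\tilde w+(F_2-F_1)(\hx_1-z)-\theta bq^\top f,\qquad\tilde w(0)=-\theta bq^\top z(0).
\]
Hence $\|\tilde w(T)\|\le c\theta$. Since $e(T)=\tilde w(T)+\theta\|z(T)\|b$, the claim follows.
\end{proof}

We can now show that the bounds $\rho\,g_A(T)\,\delta$ and $\rho\,\omega_A(T,\delta)$ are attained.

\begin{theorem}\label{thm:lower}
Let $\cK$ be a regular set and $\cU\ne\{0\}$. There is a constant $c$ such that for all $\cS_1\in\cK$, $T\ge1$, $\rho>0$, and $0<\delta\le\delta_*$ each of the following statements holds for a suitable pair $(\cS_1,\Delta)$ with $\|\Delta\|\le\delta$.
\begin{enumerate}
\item We have $\ran\Delta\subset\cU$, and each of $\hx_\E$, $\hx_\varnothing$, $\hx_{\mathrm E}$ satisfies $W_T(\hx,1)\ge\rho\,g_{A_1}(T)\,\delta/c$.
\item We have $\ran\Delta\subset\cU$, and every estimator satisfies $W_T(\hx,i)\ge\rho\,\omega_{A_i}(T,\delta)/c$ for some $i\in\{1,2\}$.
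\item Provided that $C$ is not injective, every estimator satisfies $W_T(\hx,i)\ge\rho\,g_{A_i}(T)\,\delta/c$ for some $i\in\{1,2\}$. Here the range of $\Delta$ is not restricted.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $z^g$ and $z^\omega$ be the functions of Lemma~\ref{lem:interp}(iii) for $A=A_1$ and $t=T$. We use the elementary fact that
\begin{equation}\label{eq:absorb}
 W\ge\delta/c\quad\text{and}\quad W\ge a/c-c\delta\qquad\text{imply}\qquad W\ge a/(c+c^3).
\end{equation}

(i) Take $z=z^g$, $b\in\cU$, and $\Delta=\delta bq^\top$. By Lemma~\ref{lem:sep}(i), (ii) and \eqref{eq:absorb}, the supremum of $\|e\|_{\cC_0^T}$ over the data which are $\rho$-admissible for $\cS_1$ is at least $\rho\,g_{A_1}(T)\,\delta/c$. The claims for $\hx_\varnothing$ and $\hx_{\mathrm E}$ follow from \eqref{eq:stab} and
\[
 \hx_\varnothing-\hx_1=e/2,\qquad\hx_{\mathrm E}-\hx_1=(P_1+P_2)^{-1}P_2e .
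\]
The estimator $\hx_\E$ is the Kalman filter for $A_1+\Delta/2$, so the same argument applies with $\theta=\delta/2$.

(ii) Take $z=z^\omega$, $b\in\cU$, and $\Delta=\delta bq^\top$. Now the data of Lemma~\ref{lem:sep}(ii) are $c$-admissible for both models, and $\|e\|_{\cC_0^T}\ge\omega_{A_1}(T,\delta)/c-c\delta$. Together with Lemma~\ref{lem:sep}(i), \eqref{eq:two}, and \eqref{eq:absorb} this gives $\max_iW_T(\hx,i)\ge\rho\,\omega_{A_1}(T,\delta)/c$. Finally, $\omega_{A_2}(T,\delta)\le\sqrt3\,\omega_{A_1}(T,\delta)$.

(iii) Take $z=z^g$, $b\in\ker C$, and $\theta=\delta/(2+4\|A_1\|)$ in Lemma~\ref{lem:sep}(iii). Then $\|\Delta\|\le\delta$ and $g_{A_2}\le\|G\|\|G^{-1}\|g_{A_1}\le3g_{A_1}$. If $g_{A_1}(T)$ exceeds a sufficiently large constant $c_1$, then $\|e(T)\|\ge\delta g_{A_1}(T)/c$, and \eqref{eq:two} applies. Otherwise we take $\Delta=-\delta\,\Id$ instead. Then $g_{A_2}(T)\le g_{A_1}(T)\le c_1$, and Lemma~\ref{lem:sep}(i) suffices.
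\end{proof}

\begin{remark}
Risk aversion does not remove the growth in (i). The estimators of \cite{KS25b} minimize the maximum or the entropic risk of $\cV_\sigma(t,\cdot)$. By \cite[Thm.~3.6, Lem.~3.11]{KS25b} their value $\xi$ for a pair satisfies $a_1P_1(\xi-\hx_1)+a_2P_2(\xi-\hx_2)=0$ with $a_i\ge0$ and $a_1+a_2=1$, where $a_2\ge\frac12$ if $\cV_2(t,\xi)>\cV_1(t,\xi)$. In that case $\|e\|\le c\|\xi-\hx_1\|$. In the opposite case Lemma~\ref{lem:energy} gives $\|\xi-\hx_2\|\le c(\|\xi-\hx_1\|+\rho)$. For the pair in (i) it follows that $W_T(\hx,1)\ge\rho\,(\delta g_{A_1}(T)/c-c)$.
\end{remark}

Next we show that nonresonance cannot be dropped from \eqref{eq:main}, whichever estimator is used.

\begin{proposition}\label{prop:res}
Let $\cS_1$ be a regular model which fails to be nonresonant with respect to $\cU$, and let $\rho>0$. Then there are arbitrarily small $\Delta$ with $\ran\Delta\subset\cU$ such that the pair $(\cS_1,\Delta)$ satisfies
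\[
 \lim_{T\to\infty}\ \inf_{\hx}\ \max_{i=1,2}W_T(\hx,i)=\infty .
\]
\end{proposition}

\begin{proof}
There are $\lambda$ with $\re\lambda\ge0$ and nonzero vectors $\phi,b$ such that $A_1\phi=\lambda\phi$, $Cb=0$, and $u=(\lambda-A_1)b\in\cU+\mathrm i\,\cU$. We may assume that $\re b\ne0$, and that $\phi$ and $b$ are real if $\lambda$ is real. If $\lambda$ is not real, the real and imaginary parts of $\phi$ are linearly independent. In both cases, for small $\theta>0$ there is a real matrix $\Delta=O(\theta)$ with range in $\cU$ which maps $\phi_\theta=\phi+\theta b$ to $\theta u$. Then $A_2\phi_\theta=\lambda\phi_\theta$ and $C\phi_\theta=C\phi$.

Let $\chi(s)=T^{-1/2}s\,\ee^{\lambda(s-T)}$, so that $\chi(0)=0$ and $\|\dot\chi-\lambda\chi\|_{\cL_0^T}\le1$. The functions $z_1=\re(\chi\phi)$ and $z_2=\re(\chi\phi_\theta)$ satisfy $Cz_1=Cz_2$ and $[z_i]_{A_i,T}\le c$. By \eqref{eq:track} the data $(0,Cz_1)$ are $c$-admissible for both models, and $\|e(T)\|\ge\theta\sqrt T\,\|\re b\|-c$. The assertion follows from \eqref{eq:two}.
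\end{proof}

Our last result decides when the constant in \eqref{eq:KS} can be made independent of the horizon. Neither controllability nor detectability is assumed.

\begin{theorem}\label{thm:iff}
For an arbitrary model $\cS_1$ the following statements are equivalent.
\begin{enumerate}
\item The matrix $A_1$ is Hurwitz and $(A_1,B)$ is controllable.
\item There are a neighborhood of $\cS_1$ and a constant $c$ such that, for every family in this neighborhood, each of $\hx_\E$, $\hx_\varnothing$, $\hx_{\mathrm E}$ satisfies $W_T(\hx,\bs)\le c\rho\,\delta_\bs$ for all $T$, $\rho$, and $\bs$.
\item There is a constant $c$ such that, for $\rho=1$, all sufficiently small $\Delta$, and all $T$, some estimator for the pair $(\cS_1,\Delta)$ satisfies $\max_iW_T(\hx,i)\le c\|\Delta\|$.
\end{enumerate}
\end{theorem}

\begin{proof}
Assume (i). A small closed ball of models around $\cS_1$ is convex and regular, and its system matrices have a common strict Lyapunov matrix. So $g_A(T)$ is bounded on this ball uniformly in $T$, and Theorem~\ref{thm:three} gives (ii). Clearly (ii) implies (iii). We now assume (iii) and omit the index $1$.

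\emph{Step 1: linearization.} Let $\|x_0\|\le1$, $y(s)=C\ee^{sA}x_0$, and $\Delta=\theta\,\Id$, and fix $t=T$. Then $\nu=0$. As $\theta\downarrow0$ we have $\eps_2(t)\to0$ and $P_2(t)\to P(t)$. For small $\theta$ the data are therefore admissible for both models, and (iii) gives $\|e(t)\|_{P(t)}\le3c\theta$. By \eqref{eq:err}, $e(t)/\theta\to Y(t)x_0$, where
\[
 \dot Y=(A-KC)Y+\ee^{tA},\qquad Y(0)=0 .
\]
We conclude that
\begin{equation}\label{eq:Y}
 \|\Pi(t)^{-1/2}Y(t)\|\le c\qquad\text{for all }t\ge0 .
\end{equation}
Let $\cN$ be the unobservable subspace of $(A,C)$, and choose $L$ such that the map induced by $A_L=A-LC$ on $\R^n/\cN$ is Hurwitz. Then $C\ee^{tA_L}$ decays exponentially, and \eqref{eq:comp} shows that $C\Pi C^\top$ is bounded. By \eqref{eq:Y}, $CY$ is bounded as well.

\emph{Step 2: controllability.} Suppose that a complex unit row vector $\psi$ satisfies $\psi A=\lambda\psi$ and $\psi B=0$, and put $\ell(t)=\ee^{-\lambda t}\psi$. Then
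\[
 \tfrac{\mathrm d}{\mathrm dt}(\ell\Pi\ell^*)=-\ell KQK^\top\ell^*,\qquad
 \tfrac{\mathrm d}{\mathrm dt}(\ell Y)=\psi-\ell KCY .
\]
By the first identity $\ell\Pi^{1/2}$ is bounded and $\ell K\in L^2(0,\infty)$. So $\ell Y$ is bounded by \eqref{eq:Y}, whereas the second identity gives $\|\ell(t)Y(t)\|\ge t-c\sqrt t$. Hence no such $\psi$ exists, and $(A,B)$ is controllable.

\emph{Step 3: detectability.} Suppose that $A|_\cN$ has an eigenvalue with nonnegative real part. We have $A_L=A$ on $\cN$, and the generalized eigenvectors of $A_L$ for such eigenvalues lie in $\cN+\mathrm i\,\cN$. Thus $A_L$ and $A|_\cN$ have the same numbers $\alpha\ge0$ and $k$. With $\varphi(t)=(1+t)^{k-1}\ee^{\alpha t}$ it follows that $\|\ee^{tA}|_\cN\|\ge\varphi(t)/c$ and, by \eqref{eq:comp}, that $\|\Pi(t)\|\le c(1+t)\varphi(t)^2$. For $x_0\in\cN$ the equation for $Y$ gives $Y(t)x_0=t\ee^{tA}x_0$. So \eqref{eq:Y} implies $t\varphi(t)\le c\sqrt{1+t}\,\varphi(t)$ for all $t$, which is false.

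\emph{Step 4: stability.} We now know that $\cK=\{\cS_1\}$ is regular. Theorem~\ref{thm:lower}(ii) with $\cU=\R^n$, Lemma~\ref{lem:interp}(i), and (iii) yield $\omega_A(T,\delta)\le c\delta$ for all $T\ge1$ and all small $\delta$. If $A$ were not Hurwitz, Lemma~\ref{lem:asym} would give $\sup_T\omega_A(T,\delta)\ge\sqrt\delta/c$, a contradiction as $\delta\to0$.
\end{proof}

\section{Examples}\label{sec:ex}

We apply the results to the two systems which were studied numerically in \cite[Sec.~5]{KS25}.

\subsection{Harmonic oscillator}

An oscillator with unit mass, stiffness $a_0$, damping $a_1$, and measured position corresponds to
\[
 A=\begin{bmatrix}0&1\\-a_0&-a_1\end{bmatrix},\qquad B=\begin{bmatrix}0\\1\end{bmatrix},\qquad C=\begin{bmatrix}1&0\end{bmatrix}.
\]
We allow both coefficients and the covariances to be uncertain, so that $\cU=\ran B$. These models are controllable and observable, and they form a convex set. If $Cb=0$, the first component of $(\lambda-A)b$ is $-b_2$, so they are all nonresonant. For fixed true coefficients, $\rho=1$, $T\ge1$, and small $\delta=\delta_\bs$, the worst case errors have the following orders.
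\begin{center}
\begin{tabular}{lcc}
\toprule
true coefficients & $\hx_\E$, $\hx_\varnothing$, $\hx_{\mathrm E}$ & $\hx_{\mathrm c}$ (minimax order)\\
\midrule
$a_0>0$, $a_1>0$ (damped) & $\delta$ & $\delta$\\
$a_0>0$, $a_1=0$ (undamped) & $\delta T^{1/2}$ & $\min\{\delta T^{1/2},\delta^{1/2}\}$\\
$a_0=a_1=0$ (free mass) & $\delta T^{3/2}$ & $\min\{\delta T^{3/2},\delta^{1/4}\}$\\
$a_0<0$ (inverted pendulum) & $\delta\ee^{\alpha T}$ & $\min\{\delta\ee^{\alpha T},1\}$\\
\bottomrule
\end{tabular}
\end{center}
The entries are upper bounds by Theorems~\ref{thm:three} and~\ref{thm:switch}. They are sharp in the sense of Theorem~\ref{thm:lower}(i) and (ii), respectively.

\subsection{Connected amplidynes}

Here every $A_\sigma$ is lower bidiagonal with negative diagonal and positive subdiagonal, and $B$ is a positive multiple of the first unit vector. Such matrices are Hurwitz, they are controllable from $B$, and they form a convex set. The convex hull of the family is thus a regular set, and by Theorem~\ref{thm:three} all three averaged estimators satisfy \eqref{eq:KS} for $\rho$-admissible data with a constant independent of $T$. The known constant input in this example does not affect the conclusion. It cancels in \eqref{eq:err} and adds a term bounded in time to $\hx_1$ in \eqref{eq:basic}.

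\section{Conclusion}

For controllable and detectable models and data of bounded energy, the error of the averaged deterministic Kalman filters has the worst case order $\delta g_A(T)$. Under nonresonance and with a known energy bound, selecting a central model among the consistent ones reduces it to $\omega_A(T,\delta)$, which is bounded in time and optimal up to a constant. For unstructured uncertainty this settles the minimax order for all regular models: it is $\omega_A(T,\delta)$ if $C$ is injective and $\delta g_A(T)$ otherwise.

Two questions remain open. For a resonant proper subspace $\cU$ we have shown that the minimax error is unbounded, but we have not found its exact order. For models which are not regular, Theorem~\ref{thm:iff} excludes a time-uniform bound of order $\delta$ under unstructured uncertainty, but it does not say which rate takes its place.

\end{document}
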